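# Linear convergence of group penalized quantile regression on arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group penalized pseudo quantile regression (GPQR) is fitted by groupwise descent. Ouhourane et al. (2021) state that this algorithm converges linearly for the group-lasso penalty, at an unspecified rate, and leave the non-convex penalties untreated. We strengthen this result in two ways, with no rank, eigenvalue or genericity assumption on the data. First, if the group-lasso weights are perturbed at random by a relative amount $\sigma$, the expected number of cycles needed for accuracy $\varepsilon$ is at most an explicit polynomial factor times $\log(1/\varepsilon)$. The design enters this factor only through its dimensions and the size of its entries. Second, for group SCAD, group MCP and their local linear approximations, the iterates converge linearly from every starting point, for almost every weight vector and all but finitely many values of the regularization parameter. Two examples show that neither conclusion holds for all weight vectors, and that the dependence on $\sigma$ is optimal.

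**Keywords** Block coordinate descent · Group MCP · Group SCAD · Linear convergence · Quantile regression · Smoothed analysis

## 1 Introduction

Genetic and epigenetic studies produce designs that are hard on optimization algorithms. Predictors outnumber subjects, neighbouring markers are nearly or exactly collinear, and both genotypes and outcomes may be discrete. A convergence theory for this setting cannot assume that the data are well conditioned or in general position.

Ouhourane et al. (2021) proposed GPQR for selecting groups of such predictors. They smooth the quantile check function and minimize a quadratic majorant over one group at a time. Their three algorithms cover the group lasso (Glasso), group MCP and group SCAD (GMCP, GSCAD), and the local linear approximation (GLLA) of the last two. Their Theorem 1 asserts linear convergence for the Glasso, and they point out that the argument depends on convexity.

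For convex penalties, results of this kind rest on error bounds (Tseng 2010; Zhang et al. 2013; Zhou and So 2017; Drusvyatskiy and Lewis 2018). The constants in these bounds can be arbitrarily bad for nearly collinear predictors. Explicit rates for block descent are known, but they take a strong convexity or Polyak–Łojasiewicz constant as an input (Li et al. 2018; Cai et al. 2023; Li and Sun 2026).

For non-convex penalties, the theory of Attouch and Bolte (2009) and Bolte et al. (2014) gives convergence of bounded iterates, at a rate governed by the Kurdyka–Łojasiewicz exponent. Li and Pong (2018) proved that this exponent is $1/2$ for least squares with scalar SCAD or MCP, and Jiao et al. (2021) obtained linear convergence of coordinate descent in that case. Those objectives are piecewise quadratic, which is no longer true once a group has two variables. Other local rates, such as that of Bertrand et al. (2022), assume nondegeneracy of the limit.

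Degeneracy can often be removed by perturbation. Drusvyatskiy and Lewis (2011) and Drusvyatskiy et al. (2016) add a generic linear function of all the variables. Smoothed analyses of the lasso path (Li and Singer 2018) and of zero-sum games (Anagnostides and Sandholm 2024) perturb the data matrix.

In this work the data are arbitrary and fixed. We vary only the penalty weights, which the analyst chooses in any case and which are already randomized in stability selection (Meinshausen and Bühlmann 2010). One weight per group is enough because the Euclidean norm has curvature in every direction except the radial one. Theorem 1 gives an explicit Glasso rate that involves no condition number of the design. Theorem 2 extends linear convergence to the two non-convex algorithms, without assuming bounded iterates. To our knowledge both results are new.

Section 2 sets up the problem and states the theorems. Section 3 gives the two examples, and Sect. 4 discusses the scope of the results. All proofs are in the Supplementary material.

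## 2 Pseudo quantile regression and group descent

Let $y\in\mathbb R^n$, and let $X$ have rows $x_i^\top$ and nonzero column blocks $X_1,\dots,X_K$. The block $X_1$ is the intercept column, and $x_{ik}$ is the part of $x_i$ in group $k$. Norms are Euclidean or spectral. For $\lambda>0$ and positive weights $w=(w_2,\dots,w_K)$, the GPQR objective is

$$R(\beta)=L(\beta)+\sum_{k=2}^K w_kP_\lambda(\|\beta_k\|),\qquad L(\beta)=\frac1n\sum_{i=1}^n\Psi(y_i-x_i^\top\beta).\tag{1}$$

Fix $\tau\in(0,1)$ and $\delta>0$. The loss $\Psi$ is either of the two pseudo check functions, defined by $\Psi(0)=0$ and

$$(\Psi^{(1)})'(u)=\begin{cases}\tau\min(u/\delta,1),&u\ge0,\\(1-\tau)\max(u/\delta,-1),&u<0,\end{cases}\qquad(\Psi^{(2)})'(u)=\min\{\tau,\max(\tau-1,u/\delta)\}.$$

Both are convex, nonnegative and coercive. The derivative $\Psi'$ equals $\tau-1$ or $\tau$ outside a compact interval $J$, and has slopes in $[c_0,c]$ on $J$. For $\Psi^{(1)}$, $c=\max(\tau,1-\tau)/\delta$ and $c_0=\min(\tau,1-\tau)/\delta$. For $\Psi^{(2)}$, $c=c_0=1/\delta$.

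The penalty satisfies $P_\lambda(0)=0$. For Glasso, GMCP ($\theta>1$) and GSCAD ($\theta>2$), its derivative $P_\lambda'(t)$ is, respectively,

$$\lambda,\qquad(\lambda-t/\theta)_+,\qquad\min\{\lambda,(\theta\lambda-t)_+/(\theta-1)\}.$$

For $\omega\in[0,\infty)^K$, let

$$G_\omega(\beta)=L(\beta)+\sum_{k=1}^K\omega_k\|\beta_k\|.$$

Put $\omega_1(\beta)=0$ and $\omega_k(\beta)=w_kP'_\lambda(\|\beta_k\|)$ for $k\ge2$. The subdifferential of (1) is $\partial R(\beta)=\partial G_{\omega(\beta)}(\beta)$, and $\beta$ is stationary if $0\in\partial R(\beta)$.

Let $a_k=c\|X_k\|^2/n$ and $\gamma_k=2a_k$. A cycle takes $\beta^r$ to $\beta^{r+1}$ by visiting $k=1,\dots,K$. If $\tilde\beta$ is the current point, group $k$ is replaced by a global minimizer of

$$b\mapsto\langle\nabla_kL(\tilde\beta),b-\tilde\beta_k\rangle+\frac{\gamma_k}2\|b-\tilde\beta_k\|^2+w_kP_\lambda(\|b\|),\qquad w_1=0.\tag{2}$$

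In the numbering of Ouhourane et al. (2021), this is **Algorithm 1** for Glasso and **Algorithm 2** for GMCP and GSCAD. Their closed forms give the minimizer whenever (2) is strongly convex. **Algorithm 3** (GLLA) replaces the last term of (2) by $\omega_k(\beta^r)\|b\|$. We use $\gamma_1=2c$ for the intercept in all three algorithms.

Two standard estimates will be needed. Write $|x|=\sum_k\sqrt{a_k}\|x_k\|$ and $d^r=\beta^{r+1}-\beta^r$.

**Proposition 1** *For Algorithms 1–3,*

$$R(\beta^r)-R(\beta^{r+1})\ge|d^r|^2/(2K),$$

*and there are $v^{r+1}\in\partial R(\beta^{r+1})$ with $\|v^{r+1}\|\le C|d^r|$, where $C$ does not depend on $r$. For Algorithm 1, $\|v_k^{r+1}\|\le3\sqrt{a_k}\,|d^r|$ for each $k$.*

**Proposition 2** *Let $\bar\beta$ minimize $G_\omega$. On each bounded set there is a constant $C$ such that*

$$G_\omega(\beta)-G_\omega(\bar\beta)\le C\|v\|^2\quad\text{for all }v\in\partial G_\omega(\beta).$$

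*The numbers $\Psi'(y_i-x_i^\top\bar\beta)$ are the same for all minimizers $\bar\beta$.*

Both are proved in Sect. S1.

### 2.1 Pseudo QR with the group-lasso penalty

Let $R^*=\min R$ and $\Delta_r=R(\beta^r)-R^*$. Let $T(\varepsilon)$ be the first $r$ with $\Delta_r\le\varepsilon$. Fix nominal weights $\bar w_k>0$ and $\sigma\in(0,1]$, and consider the following assumption.

**(W)** The weights $w_k\ge\bar w_k$ are independent, and $w_k$ has a density bounded by $1/(\sigma\bar w_k)$.

For example, $w_k$ may be uniform on $[\bar w_k,(1+\sigma)\bar w_k]$. This changes the objective by a factor of at most $1+\sigma$. Define

$$M=\max_{i,\;k\ge2}\frac{\|x_{ik}\|}{\bar w_k},\qquad\nu=\min\{|j/n-\tau|:0\le j\le n,\ j/n\ne\tau\}.$$

With the default weights, the square roots of the group sizes, $M$ is at most the largest absolute entry of $X$. If $100\tau$ is an integer, then $\nu\ge1/(100n)$.

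**Theorem 1** *Consider Algorithm 1 on any data $(X,y)$.*

*(a) For all positive weights and every starting point, there is $\varrho<1$ with $\Delta_{r+1}\le\varrho\Delta_r$ for all $r$. The iterates converge R-linearly to a minimizer.*

*(b) Assume (W). Let $\beta^0$ be any measurable function of $w$ with $R(\beta^0)\le R_0$, where $R_0$ is a constant. Then, for $0<\varepsilon<R_0$,*

$$\mathbb E\,T(\varepsilon)\le1200\,cK\left(\frac{K^2M^2R_0}{\sigma\lambda^2}+\frac n{c_0}+\frac{R_0}{\nu^2}\right)\left\lceil\log_2\frac{R_0}\varepsilon\right\rceil.\tag{3}$$

Part (a) is essentially the theorem of Ouhourane et al. (2021), and we claim no novelty for it. We include it because their proof treats the loss as strongly convex in the residuals, whereas $\Psi$ is affine on two half-lines. Proposition 2 repairs that step.

In part (b), $R_0$ may be taken as the loss of the intercept-only model, including for warm starts along a decreasing sequence of $\lambda$ values. The last two terms in the parentheses come from the unpenalized intercept. The bound grows only like $1/\delta$ as the smoothing vanishes. By Markov's inequality, $T(\varepsilon)$ exceeds $1/\eta$ times the bound with probability at most $\eta$.

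The main ingredient is a bound on the size of level sets. Let $\mathcal D(\varepsilon)$ be the supremum of $\sum_{k\ge2}\bar w_k^2\|\beta_k-\beta_k^*\|^2$ over all minimizers $\beta^*$ and all $\beta$ with $R(\beta)\le\min(R^*+\varepsilon,R_0)$. It is zero if there is no such $\beta$.

**Proposition 3** *Under (W), $\mathbb E\,\mathcal D(\varepsilon)\le4KR_0\varepsilon/(\sigma\lambda^2)$ for every $\varepsilon>0$.*

This bound involves neither $X$ nor $\delta$. Proposition 3 and Theorem 1 are proved in Sects. S2 and S3.

### 2.2 Pseudo QR with GSCAD, GMCP and their local linear approximation

The next proposition replaces Proposition 2 for the non-convex penalties. It allows unbounded sequences, because $R$ need not be coercive.

**Proposition 4** *Fix any $X,y,\tau,\delta,\theta$, either loss, and the GMCP or GSCAD penalty. There is a nonzero polynomial $\Pi(\lambda,w)$ such that the following holds whenever $\Pi(\lambda,w)\ne0$. If $v^j\in\partial R(\beta^j)$, $v^j\to0$ and $R(\beta^j)\to\bar R<\infty$, then along a subsequence*

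$$R(\beta^j)-\bar R\le C\|v^j\|^2$$

*for some constant $C$.*

**Theorem 2** *In the setting of Proposition 4, let $\Pi(\lambda,w)\neq0$. From every starting point, each of Algorithms 2 and 3 converges to a stationary point $\beta^\infty$ of $R$. There are $C$ and $\varrho<1$ such that, for all large $r$,*

$$\|\beta^r-\beta^\infty\|\le C\varrho^r,\qquad R(\beta^{r+1})-R(\beta^\infty)\le\varrho\,\{R(\beta^r)-R(\beta^\infty)\}.$$

*In particular, for every data set and Lebesgue-almost every $w$, this holds for all but finitely many $\lambda>0$.*

The proofs are in Sects. S4 and S5.

## 3 Why the weights must vary

### 3.1 Nearly collinear predictors

**Proposition 5** *Let $\Psi=\Psi^{(2)}$, $\tau=1/2$, $\lambda\le1/10$, $\sigma\in(0,1]$ and $20\lambda^2\delta\le R_0\le\delta/\sigma$. There are data with $n=4$, $K=3$, $\bar w=(1,1)$ and $M\le\sqrt2$ that have the following property. For every $w\in[1,1+\sigma]^2$, Algorithm 1 has a starting point with $R(\beta^0)\le R_0$ and*

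$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{cR_0}{25\,\sigma\lambda^2}.$$

Thus the first term of (3) has the right order for fixed $K$. Letting $\sigma\to0$ shows that at the fixed weights $(1,1)$ there is no linear rate depending only on $n,K,M,R_0,\lambda,\delta,\tau$.

### 3.2 Sublinear convergence on an interval of the path

**Proposition 6** *Let $\Psi=\Psi^{(2)}$, and fix $\tau,\delta,\theta$ and the GMCP or GSCAD penalty. There are data with two penalized groups of size two, and an open interval of values of $\lambda$, that have the following property at the default weights $w_2=w_3=\sqrt2$. For each such $\lambda$ and each of Algorithms 2 and 3, there is a nonempty open set of starting points from which the iterates converge and $r\|\beta^r-\beta^\infty\|$ has a finite positive limit.*

So linear convergence does not extend to the non-convex group penalties unconditionally, and a generic choice of $\lambda$ alone does not restore it. Both propositions are proved in Sect. S6.

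## 4 Discussion

Slow asymptotic convergence of GPQR is confined to special weights. For the Glasso this statement is quantitative, whatever the collinearity of the design. A ridge term would also give an explicit rate, but it would take the fit outside the model (1). For GMCP and GSCAD, sublinear convergence can occur only on an algebraic hypersurface of tuning parameters.

The results have three limitations. We do not claim that the power of $K$ in (3) is optimal. The limit in Theorem 2 is stationary but need not be a global minimizer. Finally, the rate in Theorem 2 is not explicit.

## Supplementary material

We use the following classical facts.

- **(H)** If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most a constant times the largest violation (Hoffman 1952).
- **(S)** Let $W$ be locally Lipschitz from an open subset of $\mathbb R^m$ to $\mathbb R^m$. The set where $W$ is not differentiable, or has a singular derivative, has a Lebesgue-null image. This follows from Rademacher's theorem and the area formula (Evans and Gariepy 1992, Chap. 3).
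- **(D)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^K$ is null if and only if its dimension is less than $K$, and it then lies in the zero set of a nonzero polynomial (Bochnak et al. 1998, Chap. 2).

We also use an elementary inequality. If $\|b\|=\rho$, $s\in\partial\|b\|$ and $\|b'\|\le\rho'$, then $b=\rho s$, and expanding the square gives

$$\|b'-b\|^2\le(\rho'-\rho)^2+2\rho\,(\rho'-\langle s,b'\rangle).\tag{A-1}$$

Both terms on the right are nonnegative.

### S1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Since $\Psi'$ is $c$-Lipschitz,

$$\|\nabla_kL(\beta)-\nabla_kL(\beta')\|\le\sqrt{a_k}\,|\beta-\beta'|.\tag{A-2}$$

In particular $\nabla_kL$ is $a_k$-Lipschitz in group $k$. Comparing the minimum of (2) with its value at $\tilde\beta_k$ shows that the update lowers $R$ by at least $(\gamma_k-a_k)\|d_k^r\|^2/2=a_k\|d_k^r\|^2/2$. Summing over $k$ and applying Cauchy–Schwarz gives the descent inequality.

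For Algorithm 3 this argument applies to $G_{\omega(\beta^r)}$. By concavity of $P_\lambda$, the objective $R$ decreases at least as much as $G_{\omega(\beta^r)}$ does.

Let $\beta^{r,k}$ be the point just before group $k$ is updated, and set

$$v_k=\nabla_kL(\beta^{r+1})-\nabla_kL(\beta^{r,k})-\gamma_kd_k^r.$$

By (A-2), $\|v_k\|\le3\sqrt{a_k}|d^r|$. For Algorithms 1 and 2, the optimality conditions of (2) say that $v\in\partial R(\beta^{r+1})$. For Algorithm 3 they say that $v\in\partial G_{\omega(\beta^r)}(\beta^{r+1})$. As $\omega(\cdot)$ is Lipschitz, $v$ is then within $O(|d^r|)$ of $\partial R(\beta^{r+1})$. ∎

*Proof of Proposition 2.* We follow the polyhedral argument of Zhou and So (2017) and Drusvyatskiy and Lewis (2018). Let $e=y-X\beta$, $\bar e=y-X\bar\beta$ and $g=-\nabla L(\bar\beta)$. Then $g_k\in\omega_k\partial\|\bar\beta_k\|$, and

$$G_\omega(\beta)-G_\omega(\bar\beta)=\frac1n\sum_i\big[\Psi(e_i)-\Psi(\bar e_i)-\Psi'(\bar e_i)(e_i-\bar e_i)\big]+\sum_k\big[\omega_k\|\beta_k\|-\langle g_k,\beta_k\rangle\big].\tag{A-3}$$

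Each bracket is nonnegative and vanishes exactly on a polyhedron. On bounded sets it is at least a positive multiple of the squared distance to that polyhedron, as the following cases show.

- The $i$th loss bracket is a convex piecewise quadratic function of the scalar $e_i$. Its zero set is the interval on which $\Psi'=\Psi'(\bar e_i)$.
- If $\omega_k=0$, the $k$th penalty bracket is identically zero.
- If $\|g_k\|<\omega_k$, it is at least $(\omega_k-\|g_k\|)\|\beta_k\|$.
- If $\|g_k\|=\omega_k>0$, it vanishes on the ray through $g_k$. For $\beta_k\neq0$ it equals $\omega_k\big\|\beta_k-\|\beta_k\|g_k/\omega_k\big\|^2/(2\|\beta_k\|)$.

The intersection of these polyhedra is the solution set $\mathcal S$, which proves the last assertion. By (H),

$$\operatorname{dist}(\beta,\mathcal S)^2\le C\{G_\omega(\beta)-G_\omega(\bar\beta)\}$$

on bounded sets. Convexity gives $G_\omega(\beta)-G_\omega(\bar\beta)\le\|v\|\operatorname{dist}(\beta,\mathcal S)$. The two inequalities imply the claim. ∎

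### S2 Proof of Proposition 3

We vary one weight at a time, as in the isolation lemma (Mulmuley et al. 1987) and its version for bounded densities (Beier and Vöcking 2006).

*Radial part.* Fix $k\ge2$ and all weights except $t=w_k\ge\bar w_k$. Let $f(t)=R^*$, which is a concave function of $t$. For every minimizer $\beta^*$, the number $\lambda\|\beta_k^*\|$ is a supergradient of $f$ at $t$. Hence it equals $f'(t)$ for almost every $t$.

For $q\ge0$ define

$$h(q)=\inf\Big\{L(\beta)+\lambda\sum_{j\ne1,k}w_j\|\beta_j\|:\lambda\|\beta_k\|\le q\Big\},\qquad\Gamma(t,q)=h(q)+tq-f(t).$$

The function $\Gamma$ is nonnegative and convex in each argument separately. Wherever $f'(t)$ exists, $\Gamma(t,f'(t))=0$ and $\partial_t\Gamma(t,q)=q-f'(t)$.

Take such a $t$ and any $\beta$ with $R(\beta)\le\min(R^*+\varepsilon,R_0)$. Put $Q=R_0/\bar w_k$. Both $\lambda\|\beta_k\|$ and $f'(t)$ lie in $[0,Q]$, and $\Gamma(t,\lambda\|\beta_k\|)\le\varepsilon$. By convexity, $\Gamma(t,\cdot)\le\varepsilon$ between these two points. Therefore

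$$\lambda^2(\|\beta_k\|-\|\beta_k^*\|)^2\le2\int_0^Q|\partial_t\Gamma(t,q)|\,\mathbf 1\{\Gamma(t,q)\le\varepsilon\}\,dq.\tag{A-4}$$

The right side depends on neither $\beta$ nor $\beta^*$.

For fixed $q$, the nonnegative convex function $\Gamma(\cdot,q)$ has total variation at most $2\varepsilon$ on the interval where it is at most $\varepsilon$. By Tonelli's theorem, the integral over $t$ of the right side of (A-4) is at most $4Q\varepsilon$. The density bound and independence in (W) now give

$$\mathbb E\sup\ \bar w_k^2(\|\beta_k\|-\|\beta_k^*\|)^2\le\frac{4R_0\varepsilon}{\sigma\lambda^2},\tag{A-5}$$

where the supremum is over the pairs $(\beta,\beta^*)$ in the definition of $\mathcal D(\varepsilon)$.

*Angular part.* Write $-\nabla_kL(\beta^*)=\lambda w_ks_k$ with $s_k\in\partial\|\beta_k^*\|$. By (A-3),

$$\sum_{k\ge2}\lambda w_k(\|\beta_k\|-\langle s_k,\beta_k\rangle)\le\varepsilon.$$

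Also $\bar w_k^2\|\beta_k^*\|\le w_kR_0/\lambda$. Applying (A-1) with $b=\beta_k^*$, $b'=\beta_k$ and $\rho'=\|\beta_k\|$ gives

$$\sum_{k\ge2}\bar w_k^2\|\beta_k-\beta_k^*\|^2\le\sum_{k\ge2}\bar w_k^2(\|\beta_k\|-\|\beta_k^*\|)^2+\frac{2R_0\varepsilon}{\lambda^2}.$$

Summing (A-5) over the $K-1$ penalized groups and using $\sigma\le1$ completes the proof. ∎

### S3 The convergence analysis of Algorithm 1: proof of Theorem 1

*Part (a).* The Glasso objective is coercive, so the iterates are bounded. Propositions 1 and 2 give $\Delta_{r+1}\le C(\Delta_r-\Delta_{r+1})$, so we may take $\varrho=C/(1+C)$. Since $|d^r|^2\le2K\Delta_r$, the steps decay geometrically. The iterates therefore converge R-linearly, and their limit is a minimizer.

*Part (b): the intercept.* For $e\in\mathbb R^n$ let $\ell_e(b)=n^{-1}\sum_i\Psi(e_i-b)$, and let $b_+$ be its largest minimizer. We claim that

$$\ell_e'(b_++t)\ge\min(c_0t/n,\nu)\quad\text{for }t>0.$$

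Suppose that at some $b\in(b_+,b_++t]$ no residual $e_i-b$ lies in $J$. Then $\ell_e'(b)$ is positive and of the form $j/n-\tau$, so it is at least $\nu$, and the claim follows by monotonicity. Otherwise $\ell_e''\ge c_0/n$ almost everywhere on that interval, which again gives the claim.

The same argument applies to the left of the smallest minimizer. Integrating, a point at distance $t$ from $\arg\min\ell_e$ has excess value at least $(t/2)\min(c_0t/n,\nu)$. An excess of at most $\varepsilon\le R_0$ therefore forces

$$t^2\le\varepsilon\,(2n/c_0+4R_0/\nu^2).\tag{A-6}$$

Moreover, if $b$ minimizes $\ell_e$ and $\|e-e'\|_\infty\le s$, monotonicity of $\Psi'$ gives $\ell_{e'}'(b-s)\le0\le\ell_{e'}'(b+s)$. So $\ell_{e'}$ has a minimizer within $s$ of $b$.

*Distance to the solution set.* Let $D(\varepsilon)$ be the largest $|\cdot|$-distance to the solution set among points with $R(\beta)\le\min(R^*+\varepsilon,R_0)$. Take such a $\beta$ and a minimizer $\beta^*$, and put $S=\sum_{k\ge2}\bar w_k\|\beta_k-\beta_k^*\|$.

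Optimizing the intercept of $\beta$ lowers $R$ by at most $\varepsilon$. So $\beta_1$ is within a distance $t$ satisfying (A-6) of an optimal intercept for $(\beta_2,\dots,\beta_K)$. The residuals of $\beta$ and $\beta^*$, taken without intercept, differ by at most $MS$ in each entry. We may therefore choose the intercept of the minimizer $\beta^*$ within $t+MS$ of $\beta_1$.

Since $a_1=c$ and $a_k\le cM^2\bar w_k^2$, this gives $|\beta-\beta^*|\le\sqrt c\,(t+2MS)$. Also $S^2\le K\mathcal D(\varepsilon)$. By Proposition 3, for $\varepsilon\le R_0$,

$$\frac{\mathbb E\,D(\varepsilon)^2}\varepsilon\le c\left(\frac{4n}{c_0}+\frac{8R_0}{\nu^2}+\frac{32K^2M^2R_0}{\sigma\lambda^2}\right).\tag{A-7}$$

*Counting cycles.* For every minimizer $\beta^*$, convexity and Proposition 1 give

$$\Delta_{r+1}\le\langle v^{r+1},\beta^{r+1}-\beta^*\rangle\le3|d^r|\,|\beta^{r+1}-\beta^*|.$$

If $\Delta_{r+1}\in(\varepsilon/2,\varepsilon]$, the descent inequality then yields

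$$\varepsilon^2/4\le18K\,D(\varepsilon)^2(\Delta_r-\Delta_{r+1}).$$

The indices with $\Delta_r\in(\varepsilon/2,\varepsilon]$ are consecutive, and the total decrease between them is less than $\varepsilon/2$. Their number is thus at most $1+36KD(\varepsilon)^2/\varepsilon$.

Apply this bound at the levels $R_02^{-j}$ for $0\le j<\lceil\log_2(R_0/\varepsilon)\rceil$. Summing and using (A-7) proves (3). ∎

### S4 Proof of Proposition 4

*Reduction to the group norms.* For $N\subseteq\{2,\dots,K\}$, let $U$ be its complement in $\{1,\dots,K\}$, and put $L_N(\beta_N)=\min_{\beta_U}L(\beta)$. The minimum is attained, because $\Psi$ is coercive and the residual vector ranges over an affine space.

The function $L_N$ is convex. If $\nabla_UL(\beta)=0$, then

$$L_N(\beta_N+h)\le L_N(\beta_N)+\langle\nabla_NL(\beta),h\rangle+C\|h\|^2$$

for all $h$, with a fixed constant $C$. Hence $L_N$ has a Lipschitz gradient, and

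$$\nabla L_N(\beta_N)=\nabla_NL(\beta)\quad\text{whenever }\nabla_UL(\beta)=0.\tag{A-8}$$

For $\rho\in\mathbb R^N$ define

$$\varphi_N(\rho)=\min\{L_N(\beta_N):\|\beta_k\|\le\rho_k\text{ for }k\in N\},$$

with value $+\infty$ if some $\rho_k<0$. This function is proper, closed, convex and semialgebraic, and it does not depend on $(\lambda,w)$. Let $\pi$ be its proximal map. It is nonexpansive, and

$$-\omega_N\in\partial\varphi_N(\rho)\iff\pi(\rho-\omega_N)=\rho.$$

On the open set where $\pi_k(z)<\theta\lambda$ for all $k\in N$, define the locally Lipschitz map

$$W_k(z)=\frac{\pi_k(z)-z_k}{P_\lambda'(\pi_k(z))},\qquad k\in N.$$

This uses the parametrization of a monotone graph due to Minty (1962). Drusvyatskiy and Lewis (2011) combine that parametrization with a Sard-type theorem to treat linear perturbations.

Call $\bar\beta$ *$N$-stationary* if $\bar\rho_k:=\|\bar\beta_k\|<\theta\lambda$ for $k\in N$ and $\bar\beta$ minimizes $G_{\bar\omega}$, where

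$$\bar\omega_k=w_kP_\lambda'(\bar\rho_k)>0\ \ (k\in N),\qquad\bar\omega_k=0\ \ (k\in U).$$

In that case $\bar\rho$ minimizes $\varphi_N+\langle\bar\omega_N,\cdot\rangle$. So $\bar z=\bar\rho-\bar\omega_N$ satisfies

$$\pi(\bar z)=\bar\rho,\qquad W(\bar z)=w_N.\tag{A-9}$$

To such a point we attach the index set and affine space

$$E=\{i:y_i-x_i^\top\bar\beta\in J\},\qquad\mathcal A=\{\beta:\beta_N=\bar\beta_N,\ x_i^\top\beta=x_i^\top\bar\beta\text{ for }i\in E\}.$$

*The exceptional set.* We impose two conditions on $(\lambda,w)\in(0,\infty)^K$.

**(G1)** For every $N\ne\emptyset$, the map $W$ is differentiable with invertible derivative at every solution of $W(z)=w_N$.

**(G2)** Let $\bar\beta$ be $N$-stationary for some $N$, and let $B\subseteq U\setminus\{1\}$ be nonempty with $\|\bar\beta_k\|=\theta\lambda$ for all $k\in B$. Then $\bar\beta$ does not minimize $\max_{k\in B}\|\beta_k\|$ over $\mathcal A$.

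The set where (G1) fails is semialgebraic. For each $\lambda$ its section in $w$ is null by (S). By Fubini's theorem and (D), it has dimension less than $K$.

Now fix $(N,B,E)$ and consider a failure of (G2) with these index sets. We show that $\bar z$ determines $(\lambda,w_N)$.

1. By (A-9), $\bar z$ determines $\bar\rho$ and $\bar\omega$.
2. By Proposition 2, it then determines every $\Psi'(y_i-x_i^\top\bar\beta)$, and hence $\nabla L(\bar\beta)$.
3. It determines $\bar\beta_k=-\bar\rho_k\nabla_kL(\bar\beta)/\bar\omega_k$ for $k\in N$.
4. Since $\Psi'$ is injective on $J$, it determines $x_i^\top\bar\beta$ for $i\in E$, and hence $\mathcal A$.
5. Finally, $\theta\lambda=\min_{\mathcal A}\max_{k\in B}\|\beta_k\|$, and $w_k=\bar\omega_k/P_\lambda'(\bar\rho_k)$ for $k\in N$.

The possible pairs $(\lambda,w_N)$ are therefore the image of a subset of $\mathbb R^N$ under a semialgebraic map. They form a set of dimension at most $|N|$. The other weights add $K-1-|N|$ dimensions, for a total of at most $K-1$.

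There are finitely many triples $(N,B,E)$. By (D), there is a nonzero polynomial $\Pi$ outside whose zero set both (G1) and (G2) hold. Fix such a pair $(\lambda,w)$.

*Extracting a limit.* Let $\beta^j$ and $v^j$ be as in the proposition. Pass to a subsequence along which each group either converges or has norm tending to infinity. Let $I$ be the set of divergent groups. Among the convergent penalized groups, let $N$ contain those with limiting norm below $\theta\lambda$, and let $B$ contain those with limiting norm equal to $\theta\lambda$. Put $\omega^j=\omega(\beta^j)$. For large $j$, $\omega_k^j=0$ outside $N\cup B$.

Since $R(\beta^j)$ is bounded, so is $X\beta^j$, and hence so is $X_I\beta_I^j$. Form $\tilde\beta^j$ by replacing $\beta_I^j$ with $X_I^+X_I\beta_I^j$, where $X_I^+$ is the pseudoinverse. The new sequence is bounded and has the same fitted values, and $v^j\in\partial G_{\omega^j}(\tilde\beta^j)$ for large $j$.

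Along a further subsequence, $\tilde\beta^j\to\bar\beta$ and $\omega^j\to\bar\omega$. In the limit, $0\in\partial G_{\bar\omega}(\bar\beta)$, so $\bar\beta$ is $N$-stationary. Use concavity of $P_\lambda$ for the groups in $N$, and $P_\lambda\le P_\lambda(\theta\lambda)$ for the other penalized groups. With Proposition 2, this gives

$$R(\beta^j)-\bar R\le G_{\bar\omega}(\tilde\beta^j)-G_{\bar\omega}(\bar\beta)\le C\big(\|v^j\|+\|\omega^j-\bar\omega\|\big)^2.\tag{A-10}$$

It remains to prove that $\omega^j-\bar\omega=O(\|v^j\|)$.

*Groups on the threshold.* Suppose $B\ne\emptyset$. By (G2) there is a vector $h$ with $\bar\beta+h\in\mathcal A$ and $\|\bar\beta_k+h_k\|<\theta\lambda$ for all $k\in B$. In particular $\langle\bar\beta_k,h_k\rangle<0$ for these $k$.

For $i\in E$ we have $x_i^\top h=0$. For $i\notin E$, the function $\Psi'$ is constant near $y_i-x_i^\top\bar\beta$. So for large $j$,

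$$\langle\nabla L(\tilde\beta^j),h\rangle=\langle\nabla L(\bar\beta),h\rangle=0,$$

where the last equality uses $h_N=0$ and $\nabla_UL(\bar\beta)=0$. It follows that

$$\langle v^j,h\rangle=\sum_{k\in B}\omega_k^j\,\frac{\langle\beta_k^j,h_k\rangle}{\|\beta_k^j\|}.$$

Each fraction has a negative limit, and each $\omega_k^j$ is nonnegative. Hence $\omega_B^j=O(\|v^j\|)$. Whether or not $B$ is empty, we conclude that

$$\omega_U^j=O(\|v^j\|),\qquad\nabla_UL(\tilde\beta^j)=O(\|v^j\|).\tag{A-11}$$

*Groups below the threshold.* Suppose $N\ne\emptyset$. The map $\nabla L$ is affine on each of finitely many closed polyhedra that cover the space. Pass to a subsequence lying in one of them, which then contains $\bar\beta$.

Apply (H) to the inequalities of this polyhedron together with the equations $\nabla_UL=0$. By (A-11), there is a zero of $\nabla_UL$ within $O(\|v^j\|)$ of $\tilde\beta^j$. By (A-8) and the Lipschitz continuity of both gradients,

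$$\nabla L_N(\beta_N^j)=\nabla_NL(\tilde\beta^j)+O(\|v^j\|).$$

We now drop the index $j$. There are $s_k\in\partial\|\beta_k\|$ such that

$$u_k:=\nabla_kL_N(\beta_N)+\omega_ks_k=O(\|v\|),\qquad k\in N.$$

Let $\rho_k=\|\beta_k\|$, $z=\rho-\omega_N$ and $\rho'=\pi(z)$, and let $\beta_N'$ attain $\varphi_N(\rho')$. The point $\rho'$ minimizes $\varphi_N+\langle\omega_N,\cdot\rangle+\frac12\|\cdot-\rho\|^2$. Comparing it with $\rho$ gives

$$L_N(\beta_N')+\langle\omega_N,\rho'\rangle+\tfrac12\|\rho'-\rho\|^2\le L_N(\beta_N)+\langle\omega_N,\rho\rangle.$$

Convexity of $L_N$ and the identity $\langle s_k,\beta_k\rangle=\rho_k$ turn this into

$$\sum_{k\in N}\omega_k(\rho_k'-\langle s_k,\beta_k'\rangle)+\tfrac12\|\rho'-\rho\|^2\le\|u\|\,\|\beta_N'-\beta_N\|.\tag{A-12}$$

The ratios $\rho_k/\omega_k$ stay bounded, since $\bar\omega_k>0$. By (A-1), $\|\beta_N'-\beta_N\|^2$ is therefore at most a constant times the left side of (A-12). Hence $\|\beta_N'-\beta_N\|=O(\|v\|)$, and (A-12) gives $\|\rho'-\rho\|=O(\|v\|)$.

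Because $\omega_k=w_kP_\lambda'(\rho_k)$, and $P_\lambda'$ is Lipschitz and positive at $\bar\rho_k$,

$$W_k(z)=\frac{\omega_k+\rho_k'-\rho_k}{P_\lambda'(\rho_k')}=w_k+O(\|v\|).$$

Also $z\to\bar z$. By (A-9) and (G1), $\|z-\bar z\|=O(\|v\|)$. Consequently

$$\|\rho-\bar\rho\|\le\|\rho-\rho'\|+\|\pi(z)-\pi(\bar z)\|=O(\|v\|),$$

and so $\omega_N-\bar\omega_N=O(\|v\|)$. Together with (A-10) and (A-11), this proves the proposition. ∎

### S5 The convergence analysis of Algorithms 2 and 3: proof of Theorem 2

By Proposition 1, $R(\beta^r)$ decreases to a limit $\bar R\ge0$, and both $d^r$ and $v^r$ tend to zero. Put $e_r=R(\beta^r)-\bar R$.

There is a constant $C$ with $e_r\le C\|v^r\|^2$ for all large $r$. Otherwise there would be indices $r_j\to\infty$ with $e_{r_j}>j\|v^{r_j}\|^2$, contradicting Proposition 4.

We finish as in Attouch and Bolte (2009). Proposition 1 gives $e_{r+1}\le C'(e_r-e_{r+1})$ for large $r$, so $e_r$ decreases Q-linearly. Since $|d^r|^2\le2Ke_r$, the iterates converge R-linearly to a point $\beta^\infty$. The graph of $\partial R$ is closed, so $\beta^\infty$ is stationary.

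For the last assertion, view $\Pi$ as a polynomial in $\lambda$. One of its coefficients is a nonzero polynomial in $w$, which vanishes only on a null set. For any $w$ outside that set, $\Pi(\cdot,w)$ has finitely many roots. ∎

### S6 Proof of Propositions 5 and 6

*Proof of Proposition 5.* Put $A=R_0/(5\lambda)$ and $\eta=(\sigma\lambda\delta/A)^{1/2}$. The hypotheses give $\lambda\delta\le A/4$, $\eta^2\le1/4$ and $\sigma\lambda A/\delta\le1/5$. With $e=(1,1,-1,-1)^\top$ and $f=(1,-1,1,-1)^\top$, let

$$X_2=\sqrt{1-\eta^2}\,e+\eta f,\qquad X_3=\sqrt{1-\eta^2}\,e-\eta f,\qquad y=A(X_2+X_3).$$

Consider the point with $\beta_1^*=0$ and

$$\beta_{2,3}^*=A-\frac{\lambda\delta(w_2+w_3)}{4(1-\eta^2)}\mp\frac{\lambda\delta(w_2-w_3)}{4\eta^2}\ \ge\ A-\frac A3-\frac A4>0.$$

Its residual vector is

$$\lambda\delta\left\{\frac{w_2+w_3}{2\sqrt{1-\eta^2}}\,e+\frac{w_2-w_3}{2\eta}\,f\right\}.$$

The entries have modulus at most $\delta\{4\lambda/\sqrt3+1/(2\sqrt5)\}<\delta/2$, so $L$ is quadratic near $\beta^*$. Direct substitution gives $\nabla L(\beta^*)=-\lambda(0,w_2,w_3)^\top$. Hence $\beta^*$ is a minimizer, and $R^*\le R(0,A,A)\le4\lambda A<R_0$.

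Start from $\beta^*+(0,t,-t)$ with $t>0$ small. The intercept stays at zero. The errors $u=\beta_2-\beta_2^*$ and $u'=\beta_3^*-\beta_3$ are updated in turn by

$$u\leftarrow\tfrac12\{u+(1-2\eta^2)u'\},\qquad u'\leftarrow\tfrac12\{u'+(1-2\eta^2)u\}.$$

After $r$ cycles both lie in $[(1-\eta^2)^{2r}t,\ t]$, so the iterates stay in the region where these formulas hold. The Hessian there is positive definite, so $\Delta_r$ is at least a positive multiple of $(1-\eta^2)^{4r}$. Finally,

$$-4\log(1-\eta^2)\le5\eta^2=25\sigma\lambda^2/(cR_0),$$

which gives the claim. ∎

*Proof of Proposition 6.* Let $\kappa=\sqrt2/\theta$ for GMCP and $\kappa=\sqrt2/(\theta-1)$ for GSCAD. Put $a=\theta\lambda$. For both penalties, $\sqrt2P_\lambda'(t)=\kappa(a-t)$ on $(a/2,a)$.

*The data.* Write $\xi=(\beta_2,\beta_3)\in\mathbb R^4$, with standard basis $e_1,\dots,e_4$. Define

$$m=(1,0,1,0)^\top,\quad q=(3,-3,2,0)^\top,\quad A=3mm^\top+qq^\top+\operatorname{diag}(1,-\tfrac12,1,1),\quad h=6(A-I)e_3.$$

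The matrix $A$ is positive definite, because

$$9\xi_2^2=(3\xi_1+2\xi_3-q^\top\xi)^2\le14\{\xi_1^2+\xi_3^2+(q^\top\xi)^2\}.$$

Take $n=5$, a matrix $Z=(X_2,X_3)$ with centred columns and $Z^\top Z=n\delta\kappa A$, and $y=ZA^{-1}h$. Where all residuals lie in $J$ and both group norms lie in $(a/2,a)$,

$$R=\frac{\beta_1^2}{2\delta}+\kappa\left\{\tfrac12\xi^\top(A-I)\xi-h^\top\xi+a\|\beta_2\|+a\|\beta_3\|\right\}+\text{const}.\tag{A-13}$$

For $a\in(3,4)$, let $\bar\beta$ have zero intercept and $\bar\xi=(2a/3,0,6-a,0)^\top$. Both group norms lie in $(a/2,a)$. Since $(A-I)\bar\xi-h=-am$, the gradient of (A-13) vanishes at $\bar\beta$. Its Hessian in $\xi$ at that point is

$$\kappa\left\{3mm^\top+qq^\top+\frac a{6-a}e_4e_4^\top\right\}.$$

The full Hessian $H$ is thus positive semidefinite. Its kernel is spanned by the vector $d$ with zero intercept and $\xi$-part $(3,1,-3,0)^\top$. Along $\bar\beta+td$, the only non-quadratic term of (A-13) is $\kappa a\sqrt{(2a/3+3t)^2+t^2}$. Its third derivative at $t=0$ is $-9\kappa a/(2a/3)^2\ne0$.

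Multiplying $y$, $\lambda$ and $\bar\beta$ by the same positive constant preserves all these properties. For a small enough constant, the residuals at $\bar\beta$ lie in the interior of $J$ throughout the resulting interval of $\lambda$ values. So $R$ itself is smooth near $\bar\beta$ and has these properties.

*The cycle map.* We have $\gamma_2,\gamma_3>\kappa$, so each update minimizes a strongly convex function. Near $\bar\beta$, a cycle of either algorithm is described by its optimality conditions $\Phi(\beta,\beta^+)=0$. Here $\Phi$ is smooth and $\Phi(\beta,\beta)=\nabla R(\beta)$. The derivative $\partial\Phi/\partial\beta^+$ is block triangular with positive definite diagonal blocks. By the implicit function theorem and Taylor's formula,

$$\beta^+=\beta-S(\beta)^{-1}\nabla R(\beta)\tag{A-14}$$

for a smooth invertible matrix function $S$. The derivative of this map at $\bar\beta$ is $F=I-S(\bar\beta)^{-1}H$.

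Expanding the descent inequality of Proposition 1 to second order gives, for some $c_1>0$ and all $x$,

$$x^\top Hx-(Fx)^\top H(Fx)\ge c_1\|x-Fx\|^2.$$

The Hermitian form of this inequality shows that every eigenvalue of $F$ other than $1$ has modulus below $1$. The inequality also gives $\sum_r\|F^rx-F^{r+1}x\|^2<\infty$, which excludes a Jordan block at $1$. So $1$ is a simple eigenvalue, with eigenvector $d$.

*Slow orbits.* Write $\beta-\bar\beta=td+\zeta$ with $\zeta$ in the range of $I-F$. On that range, choose a norm in which $F$ contracts by a factor $\varrho<1$. Then

$$t^+=t-\alpha t^2+O(|t|^3+|t|\|\zeta\|+\|\zeta\|^2),\qquad\|\zeta^+\|\le\varrho\|\zeta\|+O(t^2+\|\zeta\|^2).$$

The coordinate $t$ is a nonzero multiple of $d^\top S(\bar\beta)(\beta-\bar\beta)$, because this functional vanishes on the range of $I-F$. By (A-14), $\alpha$ is therefore a nonzero multiple of the third derivative of $R$ along $d$. So $\alpha\neq0$, and after replacing $d$ by $-d$ if necessary, $\alpha>0$.

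For $C$ large and then $t_0$ small, the open set $\{0<t<t_0,\ \|\zeta\|<Ct^2\}$ is invariant. On it, $t^+=t-\alpha t^2+O(t^3)$. Hence $t_r\to0$ and $1/t_{r+1}-1/t_r\to\alpha$. It follows that $\beta^r\to\bar\beta$ and $r\|\beta^r-\bar\beta\|\to\|d\|/\alpha$. ∎
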